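# Optimal lower bounds on the number of clusters for Bayesian nonparametric Markov random field priors

Claude

*Autonomous unpublished manuscript*

**Abstract** Spatial clustering models often combine a Bayesian nonparametric (BNP) prior with a Markov random field (MRF), and the interaction changes the number of clusters expected a priori. For an interaction parameter $\beta$ and a graph of maximal degree $D$, Lü, Arbel and Forbes bounded the mean number of clusters from below by $\alpha e^{-D\beta}\log n$ for the Dirichlet process and by $cn^{\sigma e^{-D\beta}}$ for the Pitman–Yor process. They conjectured the second bound for all Gibbs-type priors. We prove the conjecture in a stronger form. The bound holds almost surely as well as in mean, and $e^{-D\beta}$ can be replaced by $\frac12(e^{-\beta\lfloor D/2\rfloor}+e^{-\beta\lceil D/2\rceil})$. This constant is optimal in the almost sure bounds, for every $D$ and $\beta$. These results, like the earlier proof, concern the urn scheme generated by the predictive rule. We also find the exact order of growth for two other versions of the model. The hierarchical stick-breaking prior keeps the rate it has without interaction, whereas the Potts-weighted Dirichlet and Pitman–Yor partitions have a bounded mean number of clusters.

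**Keywords** Bayesian nonparametrics · Markov random fields · Gibbs-type priors · Number of clusters · Predictive distribution

## 1 Introduction

In spatial clustering, a Markov random field (MRF) encourages neighboring observations to share a label, while a Bayesian nonparametric (BNP) prior leaves the number of labels open. Without spatial interaction, the number $K_n$ of clusters among $n$ observations is well understood. It grows like $\alpha\log n$ for the Dirichlet process (DP), and like $n^\sigma$ for the Pitman–Yor process (PY) and the other Gibbs-type priors of index $\sigma\in(0,1)$. How much of this growth survives when a Potts interaction of strength $\beta>0$ is added?

Lü, Arbel and Forbes [7, Proposition 2] gave a partial answer. On a graph of maximal degree $D$, they obtained

$$\mathbb E[K_n]\gtrsim \alpha e^{-D\beta}\log n\quad\text{(DP)},\qquad \mathbb E[K_n]\gtrsim c\,n^{\sigma e^{-D\beta}}\quad\text{(PY)},\tag{1}$$

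and they conjectured the power-law bound for general Gibbs-type priors [7, Remark 2]. In this paper we prove the conjecture, make the bounds almost sure, and replace $e^{-D\beta}$ by the larger constant

$$\kappa_D=\tfrac12\big(e^{-\beta\lfloor D/2\rfloor}+e^{-\beta\lceil D/2\rceil}\big).\tag{2}$$

Only the average degree needs to be bounded by $D$. We then show that the almost sure bounds are attained with positive probability, so that $\kappa_D$ cannot be increased in them.

The proof of (1) generates the labels one at a time from a predictive rule. When $\beta>0$, the resulting law differs from the hierarchical model defined in [7], and from the partition model used there to derive the rule. We therefore treat these two laws as well. For the first, (1) can be improved to the orders $\alpha\log n$ and $n^\sigma$, which are exact. For the second, (1) fails.

Earlier work is discussed in Section 2 and the three laws are defined in Section 3. Section 4 contains the main results, and Section 5 deals with the other two laws. A short conclusion follows, and the proofs are collected in the Appendix.

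## 2 Related work

Orbanz and Buhmann [8] weighted the DP partition distribution by a Potts term. This construction was extended to other partition priors in [11, 13], and its mean number of clusters was simulated in [13]. A second approach, taken in [1, 7], uses stick-breaking weights as the external field of a Potts model. The closest result to ours is (1), of which we know no later improvement.

The PY bound in (1) rests on a recursion for $\mathbb E[K_n]$, which is available because the weight of a new cluster is affine in $K_n$. For a general Gibbs-type prior, this weight depends on an arbitrary mixing distribution [5]. Approximations such as those of [2] concern typical exchangeable samples, with $K_n$ of order $n^\sigma$, and the interaction can take $K_n$ far below that range. We use instead the fact that, given its present value, the past of the cluster count has the same law for all Gibbs-type priors of a given index. This fact is due to Gnedin and Pitman [5], and the arrival times of new clusters were studied by Griffiths and Spanò [6]. We combine it with a change of measure and a change of time.

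For the hierarchical law we use the Edwards–Sokal coupling [4], in its version with external fields [3]. The behavior found for the partition law, one giant cluster and a finite remainder, resembles the convergent case of combinatorial Gibbs partitions [10].

## 3 BNP-MRF priors

### 3.1 Gibbs-type priors

Let $\boldsymbol\pi=(\pi_k)_{k\ge1}$ be positive random weights that sum to one. Labels drawn independently from $\boldsymbol\pi$ define a partition of $\{1,\dots,n\}$. We denote its law by $\mathbb P^0$ and its number of clusters by $K_n^0$. The prior is of Gibbs type with index $\sigma\in[0,1)$ if each partition with cluster sizes $n_1,\dots,n_k$ has probability

$$V_{n,k}\prod_{\ell=1}^k(1-\sigma)_{n_\ell-1},\qquad\text{where}\quad V_{n,k}=(n-\sigma k)V_{n+1,k}+V_{n+1,k+1},\tag{3}$$

and $(x)_m=\Gamma(x+m)/\Gamma(x)$. Our assumption on $\boldsymbol\pi$ makes all the $V_{n,k}$ positive. It only excludes Gibbs partitions that charge the one-block or the all-singletons partition of $\mathbb N$. For $\sigma\in(0,1)$, the classification in [5, Theorem 12] gives

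$$K_n^0/n^\sigma\to S\in(0,\infty)\quad\text{almost surely.}\tag{4}$$

The PY prior, with $\sigma\in(0,1)$ and $\alpha>-\sigma$, has $V_{n,k}=\prod_{i=1}^{k-1}(\alpha+i\sigma)/(1+\alpha)_{n-1}$. In this case (4) also holds in $L^1$, and $\mathbb E[S]=c_{\alpha,\sigma}:=\Gamma(\alpha+1)/(\sigma\Gamma(\alpha+\sigma))$. The DP corresponds to $\sigma=0$ and $\alpha>0$. Then $K_n^0$ has independent Bernoulli increments, with means $\alpha/(\alpha+n-1)$. See [9, Chapter 3] for these facts.

### 3.2 Three ways of adding the interaction

Fix $\beta>0$. Let $\mathcal G_n$ be a simple graph on $\{1,\dots,n\}$ with edge set $\mathcal E_n$, and let $H$ count the edges whose endpoints are in the same cluster.

*Sequential law.* Here $\mathcal G_n$ is the restriction of a graph $\mathcal G$ on $\mathbb N$. Suppose that the first $n$ nodes form $k$ clusters, and that cluster $\ell$ has $n_\ell$ nodes, of which $\tilde n_\ell$ are neighbors of $n+1$. Node $n+1$ is allocated with probabilities proportional to

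$$\frac{V_{n+1,k+1}}{V_{n+1,k}}\ \text{ for a new cluster},\qquad (n_\ell-\sigma)e^{\beta\tilde n_\ell}\ \text{ for cluster }\ell.\tag{5}$$

This is the predictive rule of [7, Proposition 1]. The bounds (1) are proved by applying it at every step.

*Hierarchical law.* As in [7, Eq. (15)–(18)], one draws $\boldsymbol\pi$ and then labels $\mathbf z=(z_1,\dots,z_n)$ from

$$p(\mathbf z\mid\boldsymbol\pi)\propto e^{\beta H(\mathbf z)}\prod_{i=1}^n\pi_{z_i}.\tag{6}$$

*Partition law.* As in [8, 11, 13] and [7, Appendix A.1], one draws a partition $\Pi$ from

$$p(\Pi)\propto e^{\beta H(\Pi)}\,\mathbb P^0(\Pi).\tag{7}$$

The three laws coincide when $\beta=0$, but not in general. The normalizing constant of (6) depends on $\boldsymbol\pi$, so integrating (6) does not give (7). Under (7), the last node follows (5) given all the others, but the laws (7) are not consistent in $n$, so iterating (5) does not give (7) either.

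## 4 Number of clusters under the sequential law

Let $d_n$ be the number of neighbors of node $n$ among $1,\dots,n-1$, and set

$$g_n=e^{-\beta d_n},\qquad A_n=\sum_{i=1}^n g_i,\qquad L_n=\sum_{i=1}^n\frac{g_i}{i}.\tag{8}$$

Our main result depends on the graph only through $A_n$. It is proved in Appendix A.1.

**Proposition 1 (Lower bound for all Gibbs-type priors)** *Consider the sequential law, and assume that for some $\kappa\in(0,1)$ and $B\ge0$,*

$$A_n\ge\kappa n-B\quad\text{for all }n.\tag{9}$$

*(i) For every Gibbs-type prior of index $\sigma\in(0,1)$, there is a constant $c>0$ such that*

$$\liminf_{n\to\infty}\frac{K_n}{n^{\sigma\kappa}}>0\ \text{ almost surely},\qquad \mathbb E[K_n]\ge c\,n^{\sigma\kappa}\ \text{ for all }n.\tag{10}$$

*(ii) For the DP, $\liminf K_n/\log n\ge\alpha\kappa$ almost surely, and $\mathbb E[K_n]\ge\alpha\kappa\log n-O(1)$.*

*(iii) Let $D\ge1$ be an integer. If every $\mathcal G_n$ has average degree at most $D$, then (9) holds with $\kappa=\kappa_D$ and $B=0$.*

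*Remark 1* Since $\kappa_D>e^{-D\beta}$, this proves the conjecture of [7], which is trivial for $\sigma\le0$. For even $D$, the DP constant and the PY exponent in (1) are both multiplied by $e^{D\beta/2}$. A planar graph has average degree below 6, so one may take $\kappa=e^{-3\beta}$ for it even if its degrees are unbounded.

The next proposition identifies the slowest possible growth on a given graph, and the event on which it occurs. Let $\Omega_1$ be the event that some cluster has limiting frequency one. The proof is in Appendix A.2.

**Proposition 2 (Exact growth when one cluster dominates)** *Consider the sequential law with a DP or PY prior. Assume that $\mathcal G$ has bounded degree and that $\liminf|\mathcal E_n|/n>0$. Then $\mathbb P(\Omega_1)>0$, and the following hold.*

*(i) For the PY prior, $K_ne^{-\sigma L_n}$ converges almost surely to a limit $W\in(0,\infty]$, and $\{W<\infty\}=\Omega_1$ up to a null set.*

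*(ii) For the DP, $K_n/L_n\to\alpha$ almost surely on $\Omega_1$. Moreover, $\mathbb P(\Omega_1)\to1$ as $\alpha\to0$.*

Optimality follows by choosing the graph, as detailed in Appendix A.3.

**Corollary 1 (Optimality of $\kappa_D$)** *For every $D\ge1$ there is a graph of maximal degree $D$ with the following properties, for all $\beta>0$. For every PY prior, $K_n/n^{\sigma\kappa_D}$ has a finite limit with positive probability. For every DP prior, $K_n/\log n\to\alpha\kappa_D$ with positive probability, and*

$$\lim_{\alpha\to0}\ \limsup_{n\to\infty}\frac{\mathbb E[K_n]}{\alpha\log n}=\kappa_D.$$

*Remark 2* The usual pixel grid is such a graph for $D=4$. Number the nodes of $\mathbb N^2$ along successive antidiagonals. Then $d_i=2$ for all but $O(\sqrt n)$ of the first $n$ nodes, so $L_n-e^{-2\beta}\log n$ converges. On $\Omega_1$, the PY exponent is thus exactly $\sigma e^{-2\beta}$, where (1) has $\sigma e^{-4\beta}$.

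## 5 Number of clusters under the hierarchical and partition laws

In this section the graphs $\mathcal G_n$ need not be nested. Under the hierarchical law, the interaction affects $K_n$ only by reducing the sample size by a bounded factor. This is proved in Appendix A.4.

**Proposition 3 (Hierarchical law)** *Assume that every $\mathcal G_n$ has average degree at most $d$, and let $\boldsymbol\pi$ be any positive random weights summing to one. The labels (6) can be coupled with an i.i.d. sample from $\boldsymbol\pi$ and a random integer $I_n\le n$ so that*

$$\mathbb P\big(K_n=K^0_{I_n}\big)\to1,\qquad \mathbb P(I_n\ge cn)\to1\quad\text{for every }c<e^{-\beta d}.\tag{11}$$

*Moreover:*

*(i) For a Gibbs-type prior with $\sigma\in(0,1)$, both $K_n/n^\sigma$ and its inverse are tight, and $\liminf\mathbb E[K_n]/n^\sigma>0$.*

*(ii) For the PY prior, all limit points of $\mathbb E[K_n]/n^\sigma$ lie in $[e^{-\sigma\beta d}c_{\alpha,\sigma},\,c_{\alpha,\sigma}]$.*

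*(iii) For the DP, $\mathbb E[K_n]=\alpha\log n+O(1)$, and $(K_n-\alpha\log n)/\sqrt{\alpha\log n}$ converges in law to $\mathcal N(0,1)$.*

Under the partition law, in contrast, any fixed $\beta>0$ stops the growth. The proof is in Appendix A.5.

**Proposition 4 (Partition law)** *Consider (7) with a DP or PY prior. Assume that the $\mathcal G_n$ have uniformly bounded degrees and that $n^{-1}\sum_{i\le n}e^{-\beta\deg(i)}\to\theta<1$. Set $\varphi=(1-(1-\theta)^\sigma)/\sigma$ if $\sigma>0$, and $\varphi=-\log(1-\theta)$ if $\sigma=0$. Then the number of nodes outside the largest cluster is tight, and for $j\ge0$,*

$$\mathbb P(K_n=j+1)\to(1-\theta)^{\alpha+\sigma}\,\frac{\varphi^j}{j!}\prod_{i=1}^j(\alpha+i\sigma),\qquad \mathbb E[K_n]\to1+\frac{(\alpha+\sigma)\varphi}{(1-\theta)^\sigma}.\tag{12}$$

*Remark 3* The limit of $K_n-1$ is Poisson for the DP and negative binomial for the PY prior. On growing square grids, $\theta=e^{-4\beta}$. In particular, (1) cannot be transferred to the law (7), although (5) is derived from that law.

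## 6 Conclusion and perspectives

We have shown that the BNP-MRF predictive rule yields at least a power-law number of clusters for every Gibbs-type prior of positive index, and we have found the best almost sure exponent in terms of the degree. The hierarchical and partition laws behave differently, so a calibration of $(\alpha,\sigma,\beta)$ made for one law does not carry over to another.

Two questions on the sequential law are left open. We have not determined when $\mathbb P(\Omega_1)=1$. Also, for $\sigma>0$ our optimality statement concerns the almost sure bound: paths with many clusters might give $\mathbb E[K_n]$ a larger exponent than $\sigma\kappa_D$, even on the graphs of Corollary 1.

## A Appendix

Throughout, $C$ denotes a finite constant that may depend on the model and may change from line to line.

### A.1 Proof of Proposition 1

For (iii), let $f$ be the affine function that agrees with $e^{-\beta x}$ at $\lfloor D/2\rfloor$ and $\lfloor D/2\rfloor+1$. It is decreasing, and by convexity it is at most $e^{-\beta x}$ at every integer. Since $\sum_{i\le n}d_i=|\mathcal E_n|\le Dn/2$, we get $A_n\ge nf(D/2)=n\kappa_D$.

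For (ii), the conditional probability $\rho_n$ that node $n+1$ opens a cluster is at least $\alpha g_{n+1}/(n+\alpha)$. Summation by parts and (9) give $L_n\ge\kappa\log n-O(1)$. Hence $\sum_{i<n}\rho_i\ge\alpha\kappa\log n-O(1)$. Taking expectations gives the bound on the mean, and Lévy's conditional Borel–Cantelli lemma gives $K_n\sim\sum_{i<n}\rho_i$ almost surely.

For (i), we compare the arrival times of the clusters with those of a slowed version of the exchangeable urn, which does not involve the graph.

**Exponential clocks.** Let $q(n,k)=V_{n+1,k+1}/V_{n,k}\in(0,1)$ be the probability of a new cluster without interaction. For real $t\ge k$, set $\lambda_k(t)=-\log(1-q(\lfloor t\rfloor,k))$.

**Lemma 1** *The function $\lambda_k$ is nonincreasing and has infinite integral.*

*Proof.* Condition the exchangeable sample of size $n$ on having $k$ clusters, and let $R>0$ be the total weight of the unobserved labels. The probability that the next $m$ draws bring no new label is

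$$\prod_{i=n}^{n+m-1}(1-q(i,k))=\mathbb E\big[(1-R)^m\mid K^0_n=k\big].$$

Comparing $m=1$ and $m=2$ by Jensen's inequality gives $q(n+1,k)\le q(n,k)$. The right-hand side tends to zero as $m\to\infty$, which gives the second claim. ∎

Under (5), when $K_n=k$, the odds $\rho_n/(1-\rho_n)$ of a new cluster lie between $g_{n+1}$ and $1$ times their value without interaction. Since $\log(1+gx)\ge g\log(1+x)$ for $g\in[0,1]$ and $x\ge0$, the hazard $h_n=-\log(1-\rho_n)$ satisfies

$$g_{n+1}\lambda_k(n)\le h_n\le\lambda_k(n).\tag{13}$$

Let $T_k$ be the node that opens the $k$th cluster, and let $\xi_1,\xi_2,\dots$ be independent standard exponential variables. By the lack of memory property, we may construct the urn as follows. When $K_n=k$, node $n+1$ opens a cluster if and only if $\sum_{i=T_k}^nh_i\ge\xi_k$. Otherwise it chooses an existing cluster with the weights (5), using independent randomness.

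Define

$$\Phi_k(m,x)=\min\Big\{m'\in\mathbb N:\ m'>m,\ \int_m^{m'}\lambda_k(t)\,dt\ge x\Big\},$$

which is nondecreasing in $m$ and in $x$. The recursion $T_1^0=1$, $T^0_{k+1}=\Phi_k(T^0_k,\xi_k)$ gives the arrival times without interaction. Fix $\delta\in(0,1/2)$ with $1+\delta<1/\sigma$, and put $s_k=\kappa/(1+k^{-\delta})$, which increases to $\kappa$. By (4), $T_k^0$ is almost surely of order $k^{1/\sigma}$. Therefore

$$T^0_k/k^{1+\delta}\to\infty\quad\text{and}\quad(\kappa-s_k)T_k^0/k\to\infty\quad\text{almost surely.}\tag{14}$$

**An estimate that does not depend on $V$.** For an increasing sequence $\mathbf t=(t_j)$ and $k\ge2$, let

$$Y_k(\mathbf t)=\sigma\sum_{j=2}^{k}\log(t_k/t_j).$$

**Lemma 2** *For $k\ge3$ and $n\ge k^{1+\delta}$,*

$$\mathbb E\big[e^{(1-\kappa)Y_k(\mathbf T^0)}\mid T_k^0=n\big]\le\kappa^{-k}\exp\big(Ck^{1-\sigma\kappa\delta}\big).$$

*Proof.* Multiplying the transition probabilities of $K_n^0$ shows that the arrival times $1=t_1<\dots<t_k=n$ have probability

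$$V_{n,k}\prod_{j=1}^{k-1}\frac{\Gamma(t_{j+1}-1-\sigma j)}{\Gamma(t_j-\sigma j)}$$

(see also [5, 6]). Given $T^0_k=n$, their law is thus proportional to $\prod_{j=2}^{k-1}\psi_j(t_j)$, where

$$\psi_j(t)=\frac{\Gamma(y)}{\Gamma(y+1-\sigma)},\qquad y=t-1-\sigma(j-1).$$

Wendel's inequality [12] states that $y(y+a)^{a-1}\le\Gamma(y+a)/\Gamma(y)\le y^a$ for $y>0$ and $a\in(0,1)$. With $a=1-\sigma$, it gives $t^{\sigma-1}\le\psi_j(t)\le t^\sigma/y$. For $2\le j\le\min(t,k)$ we have $y\ge(1-\sigma)t/2$ and $t-y\le\min(t,k)$. Hence

$$t^{\sigma-1}\le\psi_j(t)\le t^{\sigma-1}\big(1+C\min(1,k/t)\big).\tag{15}$$

In the next two displays, the outer sums run over $1<t_2<\dots<t_{k-1}<n$. By the upper bound in (15),

$$\begin{aligned}(k-2)!\sum\prod_{j=2}^{k-1}\psi_j(t_j)\Big(\frac n{t_j}\Big)^{\sigma(1-\kappa)}&\le\Big[n^{\sigma(1-\kappa)}\sum_{t=2}^{n-1}t^{\sigma\kappa-1}\big(1+C\min(1,k/t)\big)\Big]^{k-2}\\&\le\Big[\frac{n^\sigma}{\sigma\kappa}\big(1+C(k/n)^{\sigma\kappa}\big)\Big]^{k-2}.\end{aligned}$$

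For the normalizing constant, use the lower bound in (15) and sum over ordered tuples of distinct indices, one index at a time. At most $k-3$ values are forbidden at each stage, and $t^{\sigma-1}$ is decreasing, so

$$(k-2)!\sum\prod_{j=2}^{k-1}\psi_j(t_j)\ge\Big[\sum_{t=k}^{n-1}t^{\sigma-1}\Big]^{k-2}\ge\Big[\frac{n^\sigma}{\sigma}\big(1-(k/n)^\sigma\big)\Big]^{k-2}.$$

The lemma follows by taking the ratio, since $k/n\le k^{-\delta}\le3^{-\delta}$. ∎

**The slowed urn.**

**Lemma 3** *Let $m_0\ge k_0\ge2$ be integers. Define $T'_{k_0}=m_0$ and $T'_{k+1}=\Phi_k(T'_k,\xi_k/s_k)$ for $k\ge k_0$. Then $T'_k=O(k^{1/(\sigma\kappa)})$ almost surely.*

*Proof.* It suffices to treat the recursion started from $T'_1=1$. Indeed, for that recursion the event $\{T'_{k_0}=m_0\}$ has positive probability and is independent of $(\xi_k)_{k\ge k_0}$.

The law of $(\xi_j/s_j)_{j<k}$ has density $\prod_{j<k}s_je^{(1-s_j)x_j}$ with respect to the law of $(\xi_j)_{j<k}$. The logarithm of this density at $x_j=\xi_j/s_j$ is

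$$\Lambda_k=\sum_{j<k}\big(\log s_j+(1/s_j-1)\xi_j\big).$$

Thus, for any set $F$ of sequences that is determined by the first $k$ terms, and any real $y$,

$$\mathbb P(\mathbf T'\in F,\ \Lambda_k\le y)\le e^{y}\,\mathbb P(\mathbf T^0\in F).\tag{16}$$

Let $J=\log\kappa+1/\kappa-1$. As $s_j=\kappa+O(j^{-\delta})$ and $\delta<1/2$, Kolmogorov's variance criterion gives $\Lambda_k=kJ+O(k^{1-\delta})$ almost surely. Fix $\varepsilon\in(0,\sigma\kappa\delta)$ and let

$$F_k=\big\{\mathbf t:\ t_k\ge k^{1+\delta},\ \ (1-\kappa)Y_k(\mathbf t)>(1/\kappa-1)k+3k^{1-\varepsilon}\big\}.$$

By Lemma 2 and Markov's inequality, $\mathbb P(\mathbf T^0\in F_k)\le\exp(-kJ-2k^{1-\varepsilon})$ for large $k$. Then (16) gives

$$\mathbb P\big(\mathbf T'\in F_k,\ \Lambda_k\le kJ+k^{1-\varepsilon}\big)\le\exp(-k^{1-\varepsilon}),$$

which is summable. Almost surely, for large $k$, we have both $\Lambda_k\le kJ+k^{1-\varepsilon}$ and, by (14), $T'_k\ge T^0_k\ge k^{1+\delta}$. The Borel–Cantelli lemma therefore shows that $Y_k:=Y_k(\mathbf T')\le k/\kappa+O(k^{1-\varepsilon})$ almost surely.

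Finally, $Y_2=0$ and $Y_{j+1}-Y_j=\sigma(j-1)\log(T'_{j+1}/T'_j)$. Summing by parts,

$$\sigma\log\frac{T'_k}{T'_2}=\frac{Y_k}{k-2}+\sum_{j=3}^{k-1}\frac{Y_j}{(j-1)(j-2)}\le\frac{\log k}{\kappa}+O(1).\qquad∎$$

**Change of time.** Let $A(t)$, $t\ge0$, be the linear interpolation of $(A_n)$, with $A(0)=0$. It is strictly increasing, has slope at most one, and satisfies $A(t)\ge\kappa t-B$. By (13), for real $t>T_k$,

$$\int_{T_k}^{t}\lambda_k\,dA\ge\xi_k\quad\Longrightarrow\quad T_{k+1}\le\lceil t\rceil.\tag{17}$$

Since $A^{-1}(u)\le(u+B)/\kappa$, Lemma 1 shows that this integral diverges as $t\to\infty$. So every $T_k$ is finite.

We work on the almost sure event where (14) holds and where the conclusion of Lemma 3 holds for all pairs $(k_0,m_0)$. Choose $k_0\ge2$ such that $(\kappa-s_k)T^0_k\ge k+B$ for all $k\ge k_0$. Then choose $m_0\ge T^0_{k_0}$ with $s_{k_0}m_0\ge A(T_{k_0})$, and let $\mathbf T'$ be the corresponding sequence. By monotonicity of $\Phi_k$, we have $T'_k\ge T^0_k$ for $k\ge k_0$. We claim that for $k\ge k_0$,

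$$A(T_k)\le s_kT'_k+k\le\kappa T'_k-B.\tag{18}$$

The second inequality follows from the choice of $k_0$. The first holds at $k_0$; assume that it holds at $k$. For $x\ge0$, define $t(x)$ by $A(t(x))=A(T_k)+s_kx$. Then

$$A(t(x))\le\kappa(T'_k+x)-B\le A(T'_k+x),$$

so $t(x)\le T'_k+x$. With $\Delta=T'_{k+1}-T'_k$, Lemma 1 gives

$$\int_{T_k}^{t(\Delta)}\lambda_k\,dA=s_k\int_0^\Delta\lambda_k(t(x))\,dx\ge s_k\int_0^\Delta\lambda_k(T'_k+x)\,dx\ge\xi_k.$$

By (17), $A(T_{k+1})\le A(T_k)+s_k\Delta+1\le s_{k+1}T'_{k+1}+k+1$. This proves (18).

As $A(T_k)\ge\kappa T_k-B$, we obtain $T_k\le T'_k=O(k^{1/(\sigma\kappa)})$. The almost sure bound in (10) follows from $n<T_{K_n+1}$. The bound on the mean follows from Fatou's lemma and $K_n\ge1$. ■

### A.2 Proof of Proposition 2

Let $D$ bound the degrees, and put $a=\alpha+\sigma>0$. At least $|\mathcal E_n|/D$ of the first $n$ nodes have $d_i\ge1$. Hence there are $\gamma<1$ and $n_0$ such that $A_n\le\gamma n$ for $n\ge n_0$. Let $Z_n$ be the sum of the weights (5), so that

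$$n+\alpha\le Z_n\le(n+\alpha)/g_{n+1},\qquad \rho_n=(\alpha+\sigma K_n)/Z_n.$$

Set $Q_n=\sum_{i<n}1/Z_i$. Up to a convergent deterministic sequence, $Q_n-L_n$ is a partial sum of the series

$$\sum_{i\ge1}\Big(\frac1{Z_i}-\frac{g_{i+1}}{i+\alpha}\Big),\tag{19}$$

whose terms are nonnegative.

**Reduction to the series (19).** We have $K_n\to\infty$ by Proposition 1. For the DP, Lévy's lemma gives $K_n\sim\alpha Q_n$. For the PY prior,

$$\sum_{i<n}\frac{K_{i+1}-K_i-\rho_i}{\alpha+\sigma K_i}=\sum_{k=1}^{K_n-1}\frac1{\alpha+\sigma k}-Q_n$$

is a martingale with second moment at most $\sum_{k\ge1}(\alpha+\sigma k)^{-2}<\infty$. Hence $\log K_n-\sigma Q_n$ has a finite limit almost surely. So $W$ exists in $(0,\infty]$, and it is finite exactly when (19) converges. It remains to show that (19) converges exactly on $\Omega_1$, up to a null set, and to bound $\mathbb P(\Omega_1)$ from below.

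**Nodes outside a given cluster.** Fix a node $v$. For $n\ge v$, let $M_n$ count the nodes of $\{1,\dots,n\}$ outside the cluster of $v$, and let $x_n=(M_n+1)/n$. Let $b_n=1$ if one of these $M_n$ nodes is a neighbor of $n+1$, and $b_n=0$ otherwise. Write the conditional probability that $M_{n+1}=M_n+1$ as $(M_n+a)r_n$.

Without interaction, the options other than the cluster of $v$ have total weight $M_n+a$. Thus $r_n\le e^{\beta D}/Z_n$ in all cases. If $b_n=0$, then $r_n=1/Z_n$ and $Z_n=(n-M_n-\sigma)/g_{n+1}+M_n+a$. It follows that

$$\eta_n:=\Big|r_n-\frac{g_{n+1}}{n+1}\Big|+\Big|\frac1{Z_n}-\frac{g_{n+1}}{n+1}\Big|\le C\,\frac{x_n+b_n}{n}.$$

Counting edges gives $\sum_{i=v}^nb_i\le DM_n$. Summing by parts, we find a constant $C_0$ such that, for $n\ge m\ge v$,

$$\sum_{i=m}^n\eta_i\le C_0\Big(x_n+\sum_{i=m}^n\frac{x_i}{i}\Big).\tag{20}$$

Fix $\varepsilon>0$ with $\gamma':=\gamma+C_0\varepsilon<1$, and let $m\ge\max(v,n_0)$. The process

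$$U_n=(M_n+a)\prod_{i=m}^{n-1}(1+r_i)^{-1},\qquad n\ge m,$$

is a positive martingale, and so is almost surely bounded. Another summation by parts gives $L_n-L_m\le1+\gamma\log(n/m)$. If $x_i\le\varepsilon$ for $m\le i<n$, then (20) yields $\sum_{i=m}^{n-1}r_i\le3+\gamma'\log(n/m)$. Therefore

$$x_i\le\varepsilon\ \text{ for }m\le i<n\quad\Longrightarrow\quad M_n\le e^3\,U_n\,(n/m)^{\gamma'}.\tag{21}$$

**Convergence of (19) on $\Omega_1$.** On $\Omega_1$, there is a pair $(v,m)$, out of countably many, such that $x_i\le\varepsilon$ for all $i\ge m$. Then (21) gives $x_n=O(n^{\gamma'-1})$, and (20) gives $\sum\eta_i<\infty$. So (19) converges.

**The converse.** Let $M^*_n$ be the number of nodes outside a largest cluster, which is nondecreasing in $n$. Since $\sum_\ell(e^{\beta\tilde n_\ell}-1)\le1/g_{n+1}-1$, we have

$$Z_n\le n+\alpha+(n-M_n^*-\sigma)(1/g_{n+1}-1).$$

So the $i$th term of (19) is at least $(1-g_{i+1})M_i^*/(Ci^2)$. Fix an integer $N\ge2/(1-\gamma)$. For $n\ge n_0$ we have $\sum_{i=n}^{Nn-1}(1-g_{i+1})\ge(1-\gamma)Nn-n\ge n$. The terms of (19) with $n\le i<Nn$ thus add up to at least $M_n^*/(CN^2n)$. If (19) converges, then $M_n^*/n\to0$. In that case the largest cluster eventually stops changing, and $\Omega_1$ occurs.

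**Probability of $\Omega_1$.** Take $v=1$, and $m\ge n_0$ so large that $a<\sqrt m$ and $e^3m^{-1/2}+m^{-1}\le\varepsilon$. On $\{K_m=1\}$ we have $U_m=a$. By the maximal inequality for positive martingales, $\sup_nU_n\le\sqrt m$ with conditional probability at least $1-a/\sqrt m$. On this event, induction using (21) shows that $x_n\le\varepsilon$ for all $n\ge m$, and hence that $M_n=O(n^{\gamma'})$. Together with (13), this gives

$$\mathbb P(\Omega_1)\ge\mathbb P(K^0_m=1)\,\big(1-a/\sqrt m\big)>0.$$

For the DP with $\alpha\le1$, the constant $C_0$, and hence $\varepsilon$ and $m$, can be chosen independently of $\alpha$. The right-hand side then tends to one as $\alpha\to0$. ■

### A.3 Proof of Corollary 1

Let $r=\lfloor D/2\rfloor$, and join $i$ and $j$ when $1\le|i-j|\le r$. If $D$ is odd, also join $i$ to $i+r+1$ whenever $\lfloor(i-1)/(r+1)\rfloor$ is even. The maximal degree is $D$, and $(g_n)$ is eventually periodic with mean $\kappa_D$. So $L_n-\kappa_D\log n$ converges, and Proposition 2 gives the two statements about paths.

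For the DP, $\mathbb E[K_n]=1+\alpha\mathbb E[Q_n]$. We always have $Q_n\le1+\log n$, and $Q_n/\log n\to\kappa_D$ on $\Omega_1$. By dominated convergence,

$$\limsup_{n\to\infty}\frac{\mathbb E[K_n]}{\alpha\log n}\le\kappa_D+1-\mathbb P(\Omega_1).$$

We conclude by letting $\alpha\to0$ and using the lower bound of Proposition 1(ii). ■

### A.4 Proof of Proposition 3

Condition on $\boldsymbol\pi$, and set $p_s=\sum_k\pi_k^s$ and $\pi_*=\max_k\pi_k$. Following [3, 4], expand each edge factor of (6) as $1+(e^\beta-1)\mathbf 1\{z_i=z_j\}$. This shows that $\mathbf z$ can be drawn in two steps. First draw a set $\omega\subseteq\mathcal E_n$ of open edges, with probability proportional to

$$(e^\beta-1)^{|\omega|}\prod_{\mathcal C}p_{|\mathcal C|},$$

where $\mathcal C$ runs over the connected components of $\omega$, isolated nodes included. Then, independently, give each component of size $s$ the label $k$ with probability $\pi_k^s/p_s$.

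Let $I_n$ be the number of isolated nodes. We give them the first $I_n$ terms of an i.i.d. sample from $\boldsymbol\pi$, drawn independently of $\omega$. Then $K_n\ge K^0_{I_n}$.

**Number of isolated nodes.** Since $p_{s+t}\le p_sp_t$, opening an edge multiplies the weight of $\omega$ by at most $e^\beta-1$. Given all the other edges, an edge is therefore open with probability at most $1-e^{-\beta}$. Revealing the edges one at a time couples $\omega$ below Bernoulli percolation with this parameter.

In the latter, the number of isolated nodes has mean $\sum_ie^{-\beta\deg(i)}\ge ne^{-\beta d}$. Its variance is at most $(1+d)n$, since nonadjacent nodes are isolated independently. For $0<c<e^{-\beta d}$, Chebyshev's inequality gives, uniformly in $\boldsymbol\pi$,

$$\mathbb P(I_n<cn\mid\boldsymbol\pi)\le C/n.\tag{22}$$

**Labels of the other components.** A component of size $s\ge2$ receives label $k$ with probability at most $(\pi_k/\pi_*)^2$. So on $\{I_n\ge cn\}$,

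$$\mathbb E\big[K_n-K^0_{I_n}\mid\boldsymbol\pi,\omega\big]\le\pi_*^{-2}\sum_k\pi_k\,(n\pi_k)\,e^{-cn\pi_k}.\tag{23}$$

For each $\boldsymbol\pi$, the right-hand side tends to zero by dominated convergence. This proves (11).

**Consequences.** By (11), $K^0_{\lceil cn\rceil}\le K_n\le K^0_n$ with probability tending to one. With (4), this gives the tightness in (i). It also gives the normal limit in (iii), because for the DP that limit holds for $K_n^0$, and $K^0_n-K^0_{\lceil cn\rceil}$ has bounded mean. By (22),

$$\mathbb E[K_n]\ge(1-C/n)\,\mathbb E\big[K^0_{\lceil cn\rceil}\big],$$

which gives all the lower bounds on the mean, using Fatou's lemma in (i).

For the upper bounds, note that the density $\pi_k^{s-1}/p_s$ of a component's label with respect to $\boldsymbol\pi$ is nondecreasing in $\pi_k$. That label therefore falls in $\{k:\pi_k<1/n\}$ with probability at most $\sum_{k:\pi_k<1/n}\pi_k$. Counting each of the remaining labels once,

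$$\mathbb E[K_n\mid\boldsymbol\pi]\le\sum_k\min(1,n\pi_k)\le2\,\mathbb E[K^0_n\mid\boldsymbol\pi].\tag{24}$$

For the DP, a size-biased weight has the beta law with parameters $(1,\alpha)$. The middle term of (24) thus has mean

$$\alpha\int_0^1\min(1,nx)\,x^{-1}(1-x)^{\alpha-1}\,dx=\alpha\log n+O(1).$$

For the PY prior, $n^{-\sigma}\mathbb E[K_n-K^0_{I_n}\mid\boldsymbol\pi]\to0$ almost surely by (22) and (23). This sequence is uniformly integrable, by (24) and the $L^1$ convergence in (4). Hence $\mathbb E[K_n]\le\mathbb E[K_n^0]+o(n^\sigma)$. ■

### A.5 Proof of Proposition 4

Let $X=|\mathcal E_n|-H$ count the edges between different clusters, so that (7) is proportional to $e^{-\beta X}\mathbb P^0$. Let $M$ be the number of nodes outside a largest cluster. The probability of a single cluster under $\mathbb P^0$ is

$$w_n=\frac{(1-\sigma)_{n-1}}{(1+\alpha)_{n-1}}\sim\frac{\Gamma(1+\alpha)}{\Gamma(1-\sigma)}\,n^{-(\alpha+\sigma)},$$

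and $\mathbb E^0[e^{-\beta X}]\ge w_n$.

**An exponential moment.** We first show that for some $t>0$,

$$\mathbb E^0\big[e^{tM-\beta X}\big]\le Cw_n.\tag{25}$$

Since $\theta<1$, a positive fraction of the nodes have a neighbor. As the degrees are bounded, for large $n$ the graph contains $\nu\ge cn$ disjoint edges, for some $c>0$.

Condition on $\boldsymbol\pi$, so that the labels are independent, and put $u=1-\pi_*$, where $\pi_*=\max_k\pi_k$. Bound $M$ by the number of nodes that do not carry a fixed label of weight $\pi_*$, and keep in $X$ only the $\nu$ disjoint edges. The expectation then factorizes. A node outside these edges contributes $y=1+u(e^t-1)\le e^t$. The endpoints of an edge have different labels with probability $1-\sum_k\pi_k^2\ge u$, so each edge contributes at most $y^2-(1-e^{-\beta})u$. Hence

$$\mathbb E^0\big[e^{tM-\beta X}\mid\boldsymbol\pi\big]\le\exp\Big(nu\big[e^t-1-c(1-e^{-\beta})e^{-2t}\big]\Big)\le e^{-2c'nu}$$

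for small $t$ and some $c'>0$. Separating the cases $u\ge1/2$ and $u<1/2$, this is at most $e^{-c'n}+\pi_*^{\lfloor c'n\rfloor}$. Since $\mathbb E[\pi_*^m]\le\mathbb E[\sum_k\pi_k^m]=w_m$, we obtain (25).

**The limit.** Fix $m\ge j\ge0$ and let $n>2m$. Let $\mathcal S_{m,j}$ be the sum of $\prod_\ell(1-\sigma)_{n_\ell-1}$ over the partitions of an $m$-element set into $j$ blocks, with $\mathcal S_{0,0}=1$. By (3), a partition with $M=m$ and $K_n=j+1$, whose small clusters have sizes $n_1,\dots,n_j$, has $\mathbb P^0$-probability

$$w_n\,\frac{(1-\sigma)_{n-m-1}}{(1-\sigma)_{n-1}}\prod_{i=1}^j(\alpha+i\sigma)\prod_{\ell=1}^j(1-\sigma)_{n_\ell-1},$$

where the fraction is equivalent to $n^{-m}$. All but $O(n^{m-1})$ choices of the $m$ nodes outside the large cluster span no edge. For such a choice, $X$ is the sum of the degrees of these nodes. Therefore

$$w_n^{-1}\,\mathbb E^0\big[e^{-\beta X};\,M=m,\ K_n=j+1\big]\to\frac{\theta^m}{m!}\,\mathcal S_{m,j}\prod_{i=1}^j(\alpha+i\sigma).$$

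By (25), these limits may be summed over $m$ and $j$. The exponential formula gives

$$\sum_m\mathcal S_{m,j}\frac{\theta^m}{m!}=\frac1{j!}\Big(\sum_{s\ge1}(1-\sigma)_{s-1}\frac{\theta^s}{s!}\Big)^j=\frac{\varphi^j}{j!}.$$

The binomial series, or the exponential series if $\sigma=0$, gives $\sum_j\frac{\varphi^j}{j!}\prod_{i=1}^j(\alpha+i\sigma)=(1-\theta)^{-(\alpha+\sigma)}$. This proves the first limit in (12).

Finally, (25) shows that $\mathbb E[e^{tM}]$ is bounded under (7). So $M$ is tight and $K_n\le M+1$ is uniformly integrable. The mean of $K_n$ therefore converges to the mean of the limit law, which is the second expression in (12). ■
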